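\documentclass[a4paper,leqno,12pt]{article}
\usepackage[intlimits]{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}
\usepackage{indentfirst}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{theorem}{section} \numberwithin{equation}{section}

\def\proof{{\bf Proof. }}
\def\endprf{\mbox{$\blacksquare$}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\title{Reversals of direction in the optimal relocation\\ of spatially mobile consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many times an optimizing consumer can turn back in the
one-dimensional relocation model of Iordanov and Vassilev, when the
wage distribution may have any shape below a fixed ceiling. If the
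discount rate $\rho$ exceeds the interest rate $r$, we determine the
largest possible number of reversals to within one, for every
lifetime $T$. This number is $\ln T/\ln(\rho/r)+O(1)$ when moving
costs both utility and money, and it grows linearly in $T$, at an
explicit rate, when moving costs utility alone. The wage
distributions that give the lower bound depend on $T$. For
$\rho\leq r$ there is at most one reversal. For
$\rho\leq r(1-\theta)$, where $\theta\in(0,1)$ is the curvature of
utility, there is none, and this threshold cannot in general be
raised.
\end{abstract}

\section{Introduction}\label{sec:intro}

Forward-looking behaviour has entered spatial economics mainly
through migration between a few regions \cite{Bal01} and through
capital accumulation over a continuum of locations \cite{BCZ09}. The
model of Iordanov and Vassilev \cite{IV07} follows instead a single
consumer, who saves and moves along a line during a finite lifetime
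$T$. For a wage distribution with one peak they find that the
consumer heads for the peak, and they report that two peaks appear
to produce more complicated behaviour.

Here we allow any number of peaks and ask whether the consumer ever
turns back and, if so, how many times. With wages that are constant
in time and perfectly known, paying to cross the same ground twice
looks wasteful. However, the model charges for relocation in two
ways. There is a monetary cost, discounted at the interest rate $r$,
and a subjective cost, discounted at the rate of time preference
$\rho$. When $\rho>r$, the money equivalent of the subjective cost
falls with age. It may then pay to postpone a long journey and to
spend the waiting time at a nearby place lying in the opposite
direction. The journey to that place may be worth postponing too,
and so on.

Our main result, Theorem \ref{thm:main}, says how far this can go.
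For $\rho>r$ it determines, to within one, the largest number of
reversals over all wage distributions below a given ceiling. The
answer is obtained by iterating an explicit map of one variable, and
it holds for every $T$. When both costs are present the number is
$\ln T/\ln(\rho/r)+O(1)$, so its leading term involves only the
ratio of the two rates. Without the monetary cost it is linear in
$T$. We complete the picture by showing that there is at most one
reversal for $\rho\leq r$ and none for $\rho\leq r(1-\theta)$.
Between these two values a reversal does occur for suitable wages,
provided the lifetime is long and initial assets and monetary costs
are small. The same two thresholds appear in \cite{IV07}, where they
govern terminal assets and the approach to a single peak.

The closest earlier result is the theorem of Hartl \cite{Har87}: in
an autonomous infinite-horizon problem with one state variable and
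one discount rate, a unique optimal trajectory is monotone. See
\cite{JW25} for recent work on monotone optimal trajectories.
Criteria with two exponential discount factors are treated in
\cite{ELZ15} from the point of view of equilibrium strategies. We
know of no earlier count of reversals in a model of the present
kind. Our comparison trajectories are built by cutting and shifting
in time, as in Hartl's argument. Our examples for $\rho>r$ use the
device of Modica and Mortola \cite{MM77}, by which a quadratic cost
of motion concentrates into a cost of jumps. The convexity of a
square root of the weight, which we use throughout section
\ref{sec:count}, has a counterpart in Yanagida's criterion for
stable patterns in one-dimensional diffusion \cite{Yan82}. None of
these results is needed in the proofs.

Two difficulties have to be overcome. First, utility is concave in
lifetime income, while income is not concave in the trajectory. An
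optimal trajectory therefore need not maximize the associated
Lagrangian, and we compare it with trajectories that earn exactly the
same income. Second, the dates of the reversals say little about when
the travelling is done, since the consumer may linger near a turning
point. We attach an average date to each leg of the journey and prove
a sharp inequality between the dates of successive legs.

Section \ref{sec:model} recalls the model and defines the quantity to
be studied. Section \ref{sec:NC} eliminates consumption and records
the optimality conditions. Section \ref{sec:shape} shows that
reversals form an expanding zigzag and proves the basic comparison
inequality. Section \ref{sec:patient} deals with $\rho\leq r$.
Finally, section \ref{sec:count} establishes the upper and lower
bounds for $\rho>r$ and derives their asymptotic behaviour.

\section{The model}\label{sec:model}

Let $\rho,r,p,\eta,T>0$, $\xi\geq0$ and $\theta\in(0,1)$. The
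consumer of \cite{IV07} chooses consumption $c(t)\geq0$ and a
relocation speed $z(t)$ to maximize
\beq
\int_0^Te^{-\rho t}\left(\frac{c(t)^{1-\theta}}{1-\theta}-\eta
z^2(t)\right)dt+e^{-\rho T}\frac{a(T)^{1-\theta}}{1-\theta},
\label{eq:obj}
\eeq
where assets $a(t)$ and location $x(t)$ obey
\beq
\dot a=ra+w(x)-pc-\xi z^2,\qquad \dot x=z,
\label{eq:state}
\eeq
$$a(0)=a_0\geq0,\qquad x(0)=x_0\in[0,1],\qquad a(T)\geq0.$$
We take $c\in L_1[0,T]$ and $z\in L_2[0,T]$. As in \cite{IV07}, a
\emph{wage distribution} is a bounded function $w\in C^2(\mathbb R)$
that is positive on $(0,1)$ and negative outside $[0,1]$, with $w'>0$
on $(-\infty,0]$ and $w'<0$ on $[1,\infty)$.

Optimal trajectories $x(t)$ will be seen to be of class $C^2$. A
\emph{reversal} is a time in $(0,T)$ at which $\dot x$ changes sign.
Fix $\rho,r,p,\eta,\xi,\theta,a_0$ and a wage ceiling $\bar w>0$. We
denote by $N(T)$ the supremum of the number of reversals over all
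wage distributions $w\leq\bar w$, all $x_0\in[0,1]$ and all
corresponding optimal trajectories.

For use in examples we fix two $C^\infty$ functions. The first is a
wage distribution $\chi\leq1$ with $\chi=1$ on $[1/4,3/4]$. The second
is a function $\phi$ that vanishes outside $(-1,1)$ and satisfies
$0\leq\phi\leq\phi(0)=1$.

\section{Existence and necessary conditions for
optimality}\label{sec:NC}

The facts in this section are essentially those of \cite[sections
3--5]{IV07}. We derive them briefly in the form we need. For
$x\in H^1(0,T)$ with $x(0)=x_0$, put
$$W(x):=a_0+\int_0^Te^{-rt}\left(w(x)-\xi\dot x^2\right)dt,\qquad
D(x):=\int_0^Te^{-\rho t}\dot x^2dt.$$
Integration of \eqref{eq:state} gives
$p\int_0^Te^{-rt}c\,dt+e^{-rT}a(T)=W(x)$. Thus $x$ is feasible if
and only if the lifetime income $W(x)$ is nonnegative. By H\"older's
inequality, the largest utility from consumption and bequest that an
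income $W$ can buy is
\beq
V(W):=\frac{Q^\theta W^{1-\theta}}{1-\theta},\qquad
Q:=p^{1-\frac1\theta}\int_0^Te^{-\frac{\rho-r(1-\theta)}{\theta}t}dt
+e^{-\frac{\rho-r(1-\theta)}{\theta}T}.
\label{eq:V}
\eeq
It is attained for $c(t)=p^{-1/\theta}e^{(r-\rho)t/\theta}W/Q$. The
optimal trajectories are therefore the maximizers of
\beq
\J(x):=V(W(x))-\eta D(x)\quad\textrm{subject to}\quad W(x)\geq0.
\label{eq:red}
\eeq

Set $\gamma:=\rho/r$. Taking $rt$ as the time variable in
\eqref{eq:red}, with the function $V$ left as it is, replaces
$(r,\rho,T,\xi,\eta,w,\bar w)$ by
$(1,\gamma,rT,r\xi,r\eta,w/r,\bar w/r)$. It changes neither incomes
nor the number of reversals. \emph{From now on we work with $r=1$ and
$\rho=\gamma$}, except that results about $N(T)$ are stated in the
original units.

\begin{proposition}\label{thm:NC}
Optimal trajectories exist. Let $x$ be a nonconstant one. Then
$W(x)>0$ and, with
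$$\lambda:=V'(W(x)),\qquad \kappa:=\eta/\lambda,\qquad
b(t):=\xi e^{-t}+\kappa e^{-\gamma t},$$
we have
\beq
W(x)\geq(1-\theta)\kappa D(x).
\label{eq:WD}
\eeq
Moreover, $x\in C^2[0,T]$,
\beq
\frac{d}{dt}\left(2b\dot x\right)+e^{-t}w'(x)=0,\qquad\dot x(T)=0,
\label{eq:EL}
\eeq
and the zeros of $\dot x$ in $[0,T]$ are simple, hence finite in
number.
\end{proposition}
\proof The constant trajectory is feasible and has $\J\geq0$. Since
$W$ is bounded above, a maximizing sequence is bounded in $H^1$, and
a subsequence converges weakly and uniformly. Under this convergence
$W$ is upper semicontinuous and $D$ is lower semicontinuous, so the
limit is feasible and optimal.

For a nonconstant optimal $x$ we have $V(W(x))\geq\eta D(x)>0$. This
gives $W(x)>0$, and also \eqref{eq:WD}, because
$V(W)=WV'(W)/(1-\theta)$. The constraint in \eqref{eq:red} is thus
inactive and the first variation of $\J$ vanishes, which means that
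\beq
2b(t)\dot x(t)=\int_t^Te^{-s}w'(x(s))ds.
\label{eq:ELint}
\eeq
This yields the smoothness of $x$ and \eqref{eq:EL}. If
$\dot x(t)=\ddot x(t)=0$ for some $t$, then $w'(x(t))=0$, and $x$ is
constant by uniqueness for the Cauchy problem. \endprf

\textbf{Remark.} In \cite{IV07}, where $\xi>0$, the controls are also
subject to auxiliary bounds $c\leq C$ and $|z|\leq Z$, which are meant
never to bind. By \eqref{eq:ELint} and the formula for $c(t)$, the
optimal controls for given data are uniformly bounded. Hence imposing
such bounds with $C$ and $Z$ large enough does not alter the set of
solutions.

\section{The shape of an optimal trajectory}\label{sec:shape}

Let $x$ be a nonconstant optimal trajectory with reversals
$t_1<\dots<t_n$. Put $t_{n+1}:=T$ and $x_k:=x(t_k)$, and write
$D[s,t]:=\int_s^te^{-\gamma\tau}\dot x^2d\tau$. We introduce the
energy
$$E(t):=w(x(t))+e^tb(t)\dot x^2(t).$$
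Note that $E(t_k)=w(x_k)$ for $1\leq k\leq n+1$.

\begin{lemma}\label{thm:energy}
The energy is strictly increasing, with
\beq
\dot E=\left(2\xi+(\gamma+1)\kappa e^{(1-\gamma)t}\right)\dot x^2.
\label{eq:Edot}
\eeq
For every constant $m$ and $0\leq s\leq t\leq T$,
\beq
\int_s^te^{-\tau}\left(w(x)-m-\xi\dot x^2\right)d\tau=
e^{-s}(E(s)-m)-e^{-t}(E(t)-m)+\gamma\kappa D[s,t].
\label{eq:income}
\eeq
\end{lemma}
\proof Equation \eqref{eq:EL} gives $\dot E=e^t(b-\dot b)\dot x^2$,
which is \eqref{eq:Edot}. Consequently,
$$\frac{d}{dt}\left(e^{-t}(E-m)\right)=-e^{-t}(w(x)-m)-\dot b\dot x^2
=-e^{-t}\left(w(x)-m-\xi\dot x^2\right)+\gamma\kappa
e^{-\gamma t}\dot x^2,$$
and \eqref{eq:income} follows by integration. \endprf

\begin{proposition}\label{thm:zigzag}
For $1\leq k\leq n+1$ and $t<t_k$ we have $w(x(t))<w(x_k)$. For
$1\leq k\leq n-1$ there is a unique $s_k\in(t_{k+1},t_{k+2})$ with
$x(s_k)=x_k$.
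\end{proposition}
\proof For $t<t_k$ we have $w(x(t))\leq E(t)<E(t_k)=w(x_k)$. In
particular, the point $x_{k+2}$ is not visited before $t_{k+2}$. On
$[t_{k+1},t_{k+2}]$ the consumer moves strictly monotonically from
$x_{k+1}$ in the direction of $x_k$. The whole segment between these
two points has been visited, so $x_{k+2}$ lies beyond $x_k$. \endprf

The trajectory is thus an expanding zigzag, and on $[t_k,s_k]$ it
describes a loop. The consumer could omit the loop and make up the
lost income by undertaking the journey from $x_k$ to $x_{k+2}$
earlier. The next lemma expresses the fact that this is not an
improvement.

\begin{lemma}\label{thm:shortcut}
For $1\leq k\leq n-1$ define the positive numbers
$$B:=e^{-s_k}(E(s_k)-E(t_k)),\qquad d_1:=\gamma\kappa
D[t_k,t_{k+2}],\qquad d_2:=\gamma\kappa D[s_k,t_{k+2}].$$
Then
\beq
B+d_2\leq d_1^{1-1/\gamma}d_2^{1/\gamma}.
\label{eq:shortcut}
\eeq
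\end{lemma}
\proof For $0\leq h\leq s_k-t_k$ let $x^h$ coincide with $x$ outside
$[t_k,t_{k+2}]$, and put
$$x^h(t):=\left\{\begin{array}{ll}
x_k,&t\in[t_k,s_k-h],\\
x(t+h),&t\in[s_k-h,t_{k+2}-h],\\
x_{k+2},&t\in[t_{k+2}-h,t_{k+2}].
\end{array}\right.$$
Let $m:=w(x_k)$ and $F:=e^{-t_{k+2}}(w(x_{k+2})-m)$. By
\eqref{eq:income}, the integral of $e^{-t}(w(x)-m-\xi\dot x^2)$ over
$[t_k,t_{k+2}]$ equals $d_1-F$. For $x^h$ the three pieces contribute
$0$, $e^h(B+d_2-F)$ and $(e^h-1)F$ to the corresponding integral.
Hence
$$W(x^h)-W(x)=e^h(B+d_2)-d_1,\qquad
\gamma\kappa\left(D(x^h)-D(x)\right)=e^{\gamma h}d_2-d_1.$$

For $h=0$ we have $D(x^h)<D(x)$, so optimality forces $W(x^h)<W(x)$.
For $h=s_k-t_k$, equation \eqref{eq:Edot} gives
$$e^hB=e^{-t_k}\int_{t_k}^{s_k}\dot E\,dt\geq
(\gamma+1)\kappa D[t_k,s_k]>d_1-d_2,$$
so that $W(x^h)>W(x)$. There is therefore an intermediate $h$ with
$W(x^h)=W(x)$, that is, with $e^h=d_1/(B+d_2)$. For this $h$
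optimality requires $e^{\gamma h}d_2\geq d_1$, which is
\eqref{eq:shortcut}. \endprf

\section{Reversals for patient consumers}\label{sec:patient}

The case $\rho\leq r$ can now be settled quickly.

\begin{theorem}\label{thm:patient}
If $\rho\leq r$, then $N(T)\leq1$ for all $T$. If
$\rho\leq r(1-\theta)$, then $N(T)=0$ for all $T$.
\end{theorem}
\proof If $n\geq2$, Lemma \ref{thm:shortcut} applies with $k=1$.
Since $d_1>d_2$, for $\gamma\leq1$ the right-hand side of
\eqref{eq:shortcut} is at most $d_2$. This contradicts $B>0$.

Now let $\gamma\leq1-\theta$ and suppose that there is a reversal at
$t_1$. Consider the trajectory that follows $x$ until $t_1$ and then
stays at $x_1$. It saves the disutility $\eta D[t_1,T]>0$. By
\eqref{eq:income} with $m=w(x_1)$, it loses the income
$$G=\gamma\kappa D[t_1,T]-e^{-T}(E(T)-E(t_1))<(1-\theta)\kappa
D[t_1,T].$$
By \eqref{eq:WD} we have $G<W:=W(x)$, so the new trajectory is
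feasible. If $G\leq0$, it is clearly better than $x$. If $G>0$, the
concavity of $V$ and $V(0)=0$ give
$$V(W)-V(W-G)\leq\frac{G}{W}V(W)=\frac{\lambda G}{1-\theta}<\eta
D[t_1,T],$$
and it is again better. This contradicts optimality. \endprf

The threshold $r(1-\theta)$ is sharp. In the following example the
consumer uses the date of a move to choose how much of an indivisible
opportunity to take up. The idea is familiar from the time averaging
of indivisible labour \cite{LS06}.

\begin{proposition}\label{thm:one}
Let $r(1-\theta)<\rho\leq r$ and fix $p,\eta,\bar w$. For every
sufficiently large $T$ there is $\eps>0$ such that $N(T)=1$ whenever
$a_0,\xi\in[0,\eps]$.
\end{proposition}
\proof \textbf{Step 1.} We first consider an idealized problem, in
which $a_0=\xi=0$ and the only wages are $h_1$ at the point $1/3$ and
$h_2$ at the point $2/3$. By the Cauchy--Schwarz inequality, the least
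disutility of travelling between these points during $[s,t]$ is
$A/(e^{\gamma t}-e^{\gamma s})$, where $A:=\eta\gamma/9$. Leaving
$1/3$ at time $s$ and reaching $2/3$ at time $t$ is therefore worth
$$f(s,t):=V\left(h_1(1-e^{-s})+h_2(e^{-t}-e^{-T})\right)
-\frac{A}{e^{\gamma t}-e^{\gamma s}}.$$

Let $\delta>0$ be small, let $T\geq\ln(2/\delta)$, and define
$h_1,h_2$ by
$$V(h_2\delta)=6A\delta^\gamma,\qquad h_1=h_2\delta^{1+\gamma/2}.$$
None of the smallness conditions on $\delta$ below depends on $T$.
Since $\gamma>1-\theta$ and $Q$ is bounded away from zero for
$T\geq1$, we have $h_1<h_2<\bar w/2$ for small $\delta$. Let $t_*$
maximize $f(0,\cdot)$ on $(0,T]$ and put $f_0:=f(0,t_*)$. For small
$\delta$,
$$f_0\geq f(0,-\ln\delta)\geq\tfrac12V(h_2\delta)-2A\delta^\gamma
=A\delta^\gamma>6A\delta^{\gamma+(1-\theta)\gamma/2}=V(h_1).$$
In particular $f_0>0$. Hence $t_*<T$, and $u:=e^{-t_*}$ satisfies
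$$Au^\gamma<V(h_2u)=6A\delta^\gamma(u/\delta)^{1-\theta},\quad
\textrm{i.e.}\quad u<6^{1/(\gamma-1+\theta)}\delta.$$
Now move $(s,t)$ away from $(0,t_*)$ with $e^{\gamma t}-e^{\gamma s}$
held constant. At $s=0$ the argument of $V$ has derivative
$h_1-h_2u^{1+\gamma}$ with respect to $s$, and this is positive for
small $\delta$. Thus there are $0<s'<t'<T$ with
$f_1:=f(s',t')>f_0>V(h_1)$.

\textbf{Step 2.} Keep $\delta$ and $T$ fixed, let $\eps$ be small and
$a_0,\xi\in[0,\eps]$, and take
$$w(x):=\eps\chi(x)+h_1\phi\left(\frac{x-1/3}{\eps}\right)
+h_2\phi\left(\frac{x-2/3}{\eps}\right),\qquad x_0:=\frac13+\eps.$$
This is a wage distribution with $w\leq\bar w$. The consumer can move
back to $1/3$ during $[0,\eps]$, wait there until $s'$, and then
follow the plan from Step 1. This gives $\J\geq f_1-o(1)$ as
$\eps\to0$.

A trajectory that never reaches $2/3-\eps$, in particular a
nonincreasing one, has $\J\leq V(h_1+2\eps)$. A nondecreasing
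trajectory that first reaches $2/3-\eps$ at time $t$ has, by the
subadditivity of $V$,
\begin{equation*}
\begin{split}
\J&\leq V(2\eps)+V\left(h_2(e^{-t}-e^{-T})\right)
-\frac{(1-6\eps)^2A}{e^{\gamma t}-1}\\
&\leq V(2\eps)+(1-6\eps)^2f_0+12\eps V(h_2)=f_0+o(1).
\end{split}
\end{equation*}
All these estimates are uniform in $a_0,\xi\in[0,\eps]$. For small
$\eps$, no monotone trajectory is optimal, and Theorem
\ref{thm:patient} gives $N(T)=1$. \endprf

\section{Reversals for impatient consumers and different time
horizons}\label{sec:count}

Throughout this section $\gamma>1$. We describe a date $t$ by its
discount factor $u=e^{-t}$. For a given $\kappa>0$ and for $u>0$, put
\beq
g(u):=\sqrt{\xi u^2+\kappa u^{\gamma+1}},\qquad
\nu(u):=u-\frac{g(u)}{g'(u)}.
\label{eq:g}
\eeq
Since $g(e^{-t})^2=e^{-t}b(t)$, for every $d\geq0$ we have
\beq
e^{-t}d+b(t)\dot x^2\geq2g(e^{-t})\sqrt d\,|\dot x|.
\label{eq:amgm}
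\eeq
Thus $g$ measures the cost of crossing a low-wage region at a given
date, forgone wages included. Direct computation gives
$4g^3g''=2\gamma(\gamma-1)\xi\kappa u^{\gamma+1}
+(\gamma^2-1)\kappa^2u^{2\gamma}$ and
\beq
\frac{1}{\nu(u)}=\frac{2\xi}{(\gamma-1)\kappa}\,u^{-\gamma}
+\frac{\gamma+1}{\gamma-1}\,u^{-1}.
\label{eq:nu}
\eeq
Hence $g$ is increasing and strictly convex, and $\nu$ is increasing,
with $0<\nu(u)<u$. Convexity can be written as
\beq
g(v)\geq g'(u)(v-\nu(u)),\quad\textrm{with equality for }v=u.
\label{eq:tangent}
\eeq

The map that counts the reversals is defined as follows. Draw the
tangent to the graph of $g$ at $u$, and let $\Phi(u)$ be the abscissa
of the point where it meets the graph of $-g$. In other words,
$v=\Phi(u)$ is the unique positive root of
\beq
g'(u)(u-v)=g(u)+g(v),\quad\textrm{or equivalently}\quad
v+\frac{g(v)}{g'(u)}=\nu(u).
\label{eq:Phi}
\eeq
Clearly $\Phi(u)<\nu(u)$. The ratio $\sigma=\Phi(u)/u\in(0,1)$ solves
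\beq
\frac{\gamma-1}{2}\,\omega(1-\sigma)=
\sigma\left(1+\sqrt{1-\omega+\omega\sigma^{\gamma-1}}\right),\qquad
\omega:=\frac{\kappa u^{\gamma-1}}{\xi+\kappa u^{\gamma-1}}\in(0,1].
\label{eq:sigma}
\eeq
The left-hand side minus the right-hand side decreases in $\sigma$
and increases in $\omega$, so $\sigma$ is a continuous increasing
function of $\omega$. Therefore $\Phi(u)$ is continuous, increasing
in $u$ and nondecreasing in $\kappa$.

If $w\leq\bar w$, then income never exceeds $\bar W$ and the constant
$\kappa$ of Proposition \ref{thm:NC} never exceeds $\bar\kappa$,
where, in the original units,
\beq
\bar W:=a_0+\bar w\,\frac{1-e^{-rT}}{r},\qquad
\bar\kappa:=\frac{\eta}{V'(\bar W)}=\eta\left(\frac{\bar W}{Q}\right)^\theta.
\label{eq:kbar}
\eeq
With $\kappa=\bar\kappa$ in \eqref{eq:g}, define $u_0:=1$,
$u_{j+1}:=\Phi(u_j)$ and
\beq
N_+(T):=\#\{j\geq0:u_j>e^{-rT}\},\qquad
N_-(T):=\#\{j\geq0:\nu(u_j)>e^{-rT}\}.
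\label{eq:Npm}
\eeq
These numbers are finite, since the ratios $u_{j+1}/u_j<1$ do not
increase. The change of time unit in section \ref{sec:NC} multiplies
$g$ by a constant, and so has no effect on $\nu$, $\Phi$ or $N_\pm$.

\subsection{An upper bound on $N(T)$}\label{sec:upper}

We need one elementary inequality. Let
$$\psi(q):=\frac{q^\gamma-\gamma q+\gamma-1}{\gamma-1},$$
so that $\psi(1)=\psi'(1)=0$ and $\psi''(q)=\gamma q^{\gamma-2}$.

\begin{lemma}\label{thm:elem}
For any $\kappa>0$ and $0<v<y$,
$$\psi(y/v)\,(v-\nu(y))\leq(y-v)\left(\frac{\nu(y)}{\nu(v)}-1\right).$$
\end{lemma}
\proof Put $q:=y/v>1$, $\zeta:=(\gamma-1)/(\gamma+1)$ and
$\beta:=\nu(y)/(\zeta y)$. By \eqref{eq:nu} we have $0<\beta\leq1$
and $\nu(y)/\nu(v)=(1-\beta)q^\gamma+\beta q$. After division by $v$
the claim reads
$$\psi(q)(1-\zeta\beta q)\leq(q-1)\left[(1-\beta)(q^\gamma-1)
+\beta(q-1)\right].$$
Both sides are affine in $\beta$, so it suffices to check $\beta=0$
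and $\beta=1$. For $\beta=0$,
$$\psi(q)=\int_1^q(q-s)\gamma s^{\gamma-2}ds\leq(q-1)\int_1^q\gamma
s^{\gamma-1}ds=(q-1)(q^\gamma-1).$$
For $\beta=1$, let $f(q):=(q-1)^2-\psi(q)(1-\zeta q)$. Then
$f(1)=f'(1)=0$, $f''(1)=2/(\gamma+1)>0$ and
$$f'''(q)=\gamma q^{\gamma-3}\left[1+(\gamma-1)(q-1)\right]>0
\quad\textrm{for }q\geq1.$$
Hence $f\geq0$ on $[1,\infty)$. \endprf

Let $x$ be an optimal trajectory with $n\geq1$ reversals, and form
$g$, $\nu$, $\Phi$ with its own constant $\kappa$. For a time
interval $I$ define
\beq
\begin{split}
H_I&:=\int_I\dot E\,dt,\\
S_I&:=(\gamma-1)\kappa\int_Ie^{-\gamma t}\dot x^2dt
=\int_I\nu(e^{-t})\dot E\,dt,\\
\mu_I&:=\int_I2\sqrt{E-w(x)}\,|\dot x|\,dt
=\int_I\frac{\dot E}{g'(e^{-t})}\,dt.
\end{split}
\label{eq:HS}
\eeq
The two expressions for $S_I$ agree by \eqref{eq:Edot} and
\eqref{eq:nu}. Those for $\mu_I$ agree because
$\sqrt{E-w(x)}=e^tg(e^{-t})|\dot x|$ and
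$\dot E=2e^tg(e^{-t})g'(e^{-t})\dot x^2$.

To the leg $L=[t_k,t_{k+1}]$, $1\leq k\leq n$, we assign the average
discount factor $U_k$ given by
$$\nu(U_k)=S_L/H_L.$$
Since $\nu$ is continuous and increasing, $U_k$ is well defined and
$e^{-t_{k+1}}<U_k<e^{-t_k}$.

\begin{theorem}\label{thm:spacing}
For $1\leq k\leq n-1$ we have $U_{k+1}\leq\Phi(U_k)$.
\end{theorem}
\proof Let $L:=[t_k,t_{k+1}]$. Split the next leg into the return
trip $R:=[t_{k+1},s_k]$ and its prolongation $P:=[s_k,t_{k+2}]$, and
put $v:=e^{-s_k}$.

\textbf{Step 1.} We bound the cost of the return trip from below:
\beq
Y:=vH_R-S_R\geq g(v)\mu_L>0.
\label{eq:return}
\eeq
Let $m:=E(t_{k+1})$. Identity \eqref{eq:income} on $R$ gives
$$Y=\int_R\left(e^{-t}(m-w(x))+b\dot x^2\right)dt.$$
During $L$ and during $R$ the consumer traverses the same segment
exactly once, and $w(x)\leq E\leq m$ during $L$. Using
\eqref{eq:amgm} and the fact that $e^{-t}\geq v$ on $R$, we obtain
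$$Y\geq g(v)\int_R2\sqrt{m-w(x)}\,|\dot x|\,dt
=g(v)\int_L2\sqrt{m-w(x)}\,|\dot x|\,dt\geq g(v)\mu_L.$$

\textbf{Step 2.} In Lemma \ref{thm:shortcut} we have
$$B=v(H_L+H_R),\qquad d_1=\frac{\gamma}{\gamma-1}(S_L+S_R+S_P),\qquad
d_2=\frac{\gamma}{\gamma-1}S_P.$$
For $q\geq1$, inequality \eqref{eq:shortcut} and Young's inequality
give $q(B+d_2)\leq(1-1/\gamma)d_1+q^\gamma d_2/\gamma$. With $y=qv$
this becomes
\beq
S_L-yH_L\geq Y+(y-v)H_R-\psi(y/v)S_P\qquad\textrm{for all }y\geq v.
\label{eq:family}
\eeq

\textbf{Step 3.} We claim that for $y:=\max(v,U_{k+1})$,
\beq
S_L-yH_L\geq g(y)\mu_L.
\label{eq:key}
\eeq
If $y=v$, this follows at once from \eqref{eq:family} and
\eqref{eq:return}. Let $y=U_{k+1}>v$. Then
$S_R+S_P=\nu(y)(H_R+H_P)$, while $S_P\leq\nu(v)H_P$ by \eqref{eq:HS}.
Therefore
$$X:=S_R-\nu(y)H_R=\nu(y)H_P-S_P\geq
\left(\frac{\nu(y)}{\nu(v)}-1\right)S_P>0.$$
Since $X+Y=(v-\nu(y))H_R$, it follows that $v>\nu(y)$. By this
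identity and Lemma \ref{thm:elem},
$$(y-v)H_R=\frac{y-v}{v-\nu(y)}(X+Y),\qquad
\psi(y/v)S_P\leq\frac{y-v}{v-\nu(y)}X.$$
We substitute these in \eqref{eq:family} and then use
\eqref{eq:return} and \eqref{eq:tangent}:
$$S_L-yH_L\geq\frac{y-\nu(y)}{v-\nu(y)}\,Y\geq
(y-\nu(y))\frac{g(v)}{v-\nu(y)}\,\mu_L\geq(y-\nu(y))g'(y)\mu_L
=g(y)\mu_L.$$

\textbf{Step 4.} By \eqref{eq:tangent},
$1/g'(u)\geq(U_k-\nu(u))/g(U_k)$ for all $u>0$. Setting $u=e^{-t}$
and integrating against $\dot E$ over $L$, we get
$$\mu_L\geq\frac{U_k-\nu(U_k)}{g(U_k)}H_L=\frac{H_L}{g'(U_k)}.$$
Hence \eqref{eq:key}, divided by $H_L$, yields
$\nu(U_k)\geq y+g(y)/g'(U_k)$. The right-hand side is increasing in
$y$, so \eqref{eq:Phi} shows that $U_{k+1}\leq y\leq\Phi(U_k)$.
\endprf

\begin{proposition}\label{thm:upper}
If $\rho>r$, then $N(T)\leq N_+(T)$ for all $T>0$.
\end{proposition}
\proof Since $\kappa\leq\bar\kappa$, Theorem \ref{thm:spacing}
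remains true when $\Phi$ is formed with $\bar\kappa$. As $U_1<u_0$,
induction gives $U_k<u_{k-1}$ for $1\leq k\leq n$. Thus
$u_{n-1}>U_n>e^{-T}$, which means that $n\leq N_+(T)$. \endprf

\subsection{A lower bound on $N(T)$}\label{sec:lower}

We show next that the inequality of Theorem \ref{thm:spacing} is
essentially the only obstruction. The wage distribution will consist
of narrow peaks, which we call towns, placed alternately to the left
and to the right of $x_0$ at rapidly growing distances.

\begin{proposition}\label{thm:lower}
Let $\rho>r$ and $T>0$. There is a $C^\infty$ wage distribution
$w\leq\bar w$ for which every optimal trajectory starting at
$x_0=1/2$ has at least $N_-(T)$ reversals.
\end{proposition}
\proof In this proof $b$, $g$, $\nu$ and $\Phi$ are formed with
$\bar\kappa$. Put $n:=N_-(T)$. We may assume that $n\geq1$, so that
$\nu(u_{n-1})>e^{-T}$.

\textbf{Step 1.} We choose the dates of the moves. By continuity
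there are numbers $1=v_1>v_2>\dots>v_{n+1}$, with $v_k$ slightly
smaller than $u_{k-2}$ for $k\geq2$, such that
$$v_{k+1}<\Phi(v_k)\quad(2\leq k\leq n),\qquad\nu(v_{n+1})>e^{-T}.$$
Put $\alpha_k:=g'(v_k)$ for $k\geq2$, and take $\alpha_1>g'(1)$
large. Then $v_k$ is the unique maximum point of
$v\mapsto\alpha_kv-g(v)$ on $[e^{-T},1]$, and
\beq
\alpha_k(v_k-v_{k+1})>g(v_k)+g(v_{k+1})\qquad(1\leq k\leq n),
\label{eq:ins}
\eeq
\beq
\alpha_{n+1}(v_{n+1}-e^{-T})>g(v_{n+1}).
\label{eq:app}
\eeq

\textbf{Step 2.} We solve a problem with instantaneous moves. For a
large $\Lambda$ define positions and wage premia by
$$y_0=h_0:=0,\qquad y_k:=(-\Lambda)^k,\quad h_k:=\alpha_k\Lambda^k
\qquad(1\leq k\leq n+1).$$
For $i<k$ let
\beq
\Pi(i,k):=\max_{e^{-T}\leq v\leq1}\left[(h_k-h_i)(v-e^{-T})
-|y_k-y_i|\,g(v)\right],
\label{eq:Pi}
\eeq
and denote the maximum point by $v(i,k)$. An \emph{itinerary} is a
sequence $0=k_0<k_1<\dots<k_l\leq n+1$ with $l\geq0$, and its value is
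$\sum_{j=1}^l\Pi(k_{j-1},k_j)$. We claim that for large $\Lambda$ the
full itinerary $0,1,\dots,n+1$ has a strictly greater value than any
other.

As $\Lambda\to\infty$, the bracket in \eqref{eq:Pi} divided by
$\Lambda^k$ tends uniformly to $\alpha_k(v-e^{-T})-g(v)$. Hence
$v(i,k)\to v_k$ and
$$\Pi(i,k)=\Lambda^k\left[\alpha_k(v_k-e^{-T})-g(v_k)+o(1)\right].$$
If an itinerary does not end at $n+1$, appending $n+1$ increases its
value, by \eqref{eq:app}. If it ends at $n+1$ but is not full, it has
consecutive terms $i$ and $k+1$ with $i<k$. Using $v=v(i,k+1)$ as a
trial point for $\Pi(k,k+1)$, together with the triangle inequality,
we find
$$\Pi(k,k+1)\geq\Pi(i,k+1)-(h_k-h_i)(v-e^{-T})-|y_k-y_i|\,g(v).$$
Inserting $k$ in the itinerary therefore changes its value by
$$\Pi(i,k)+\Pi(k,k+1)-\Pi(i,k+1)\geq\Lambda^k\left[
\alpha_k(v_k-v_{k+1})-g(v_k)-g(v_{k+1})+o(1)\right],$$
which is positive by \eqref{eq:ins}. There are finitely many
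itineraries, so the claim follows.

We fix $\Lambda$ so large that the claim holds, that
$h_0<h_1<\dots<h_{n+1}$, and that
$v(0,1)>v(1,2)>\dots>v(n,n+1)>e^{-T}$. Let $\Pi^*$ be the value of
the full itinerary.

\textbf{Step 3.} We define the wage distribution. For small $\eps>0$
put $d:=\bar w/2$ and $w_0:=\bar w-\eps h_{n+1}$. Introduce the
coordinate $y$ by $x=\frac12+\frac{\eps y}{2\sqrt d}$, and set
$$w(x):=(w_0-d)\chi(x)+\sum_{k=0}^{n+1}(d+\eps h_k)\,
\phi\left(\frac{y-y_k}{\eps}\right).$$
Town $k$ is the interval $|y-y_k|\leq\eps$. For small $\eps$ the
towns are disjoint, they lie in the region where $\chi=1$, and $w$ is
a $C^\infty$ wage distribution with $w\leq\bar w$. In town $k$ we
have $w\leq w_0+\eps h_k$, with equality at the centre. Outside the
towns, $w\leq w_0-d$.

For a feasible trajectory $x$ starting at $1/2$ let
$$I_\eps(x):=\frac1\eps\int_0^T\left(e^{-t}(w(x)-w_0)
-b\dot x^2\right)dt.$$
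Replacing the concave function $V$ by its tangent at $\bar W$, we get
\beq
\J(x)\leq V(\bar W)+\eps V'(\bar W)\left[I_\eps(x)
-h_{n+1}(1-e^{-T})\right].
\label{eq:lin}
\eeq
The two sides differ by $O(\eps^2)$ if $W(x)=\bar W+O(\eps)$.

\textbf{Step 4.} We estimate $I_\eps$ from below for optimal
trajectories. Consider the trajectory $\hat x$ that rests at the
centres of the towns $0,1,\dots,n+1$ in turn. It leaves town $k-1$ at
the time $t=-\ln v(k-1,k)$ and travels to town $k$ at the constant
speed $|\dot{\hat x}|=\sqrt{de^{-t}/b(t)}$, evaluated at that time.
This speed gives equality in \eqref{eq:amgm} at departure. Each trip
lasts $O(\eps)$, so for small $\eps$ the trips do not overlap and
they end before $T$. Since $w\geq w_0-d$ on the way, the $k$th trip
contributes at least $-|y_k-y_{k-1}|\,g(v(k-1,k))-O(\eps)$ to
$I_\eps$. Adding the periods of rest, we obtain
$I_\eps(\hat x)\geq\Pi^*-O(\eps)$. Also $W(\hat x)=\bar W+O(\eps)$,
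and in particular $\hat x$ is feasible. By \eqref{eq:lin}, every
optimal $x$ therefore satisfies
\beq
I_\eps(x)\geq\Pi^*-O(\eps).
\label{eq:Ilow}
\eeq

\textbf{Step 5.} We estimate $I_\eps$ from above for an arbitrary
trajectory $x$. Let $k(t)$ be the largest index of a town visited
during $[0,t]$. The successive values of $k(t)$ form an itinerary
$k_0<\dots<k_l$, and they are first taken at times
$0=\tau_0<\dots<\tau_l\leq T$. Let $\Omega$ be the set of times spent
outside the towns. Then
$$w(x(t))-w_0\leq\eps h_{k(t)}-d\,\mathbf 1_\Omega(t).$$
Between $\tau_{j-1}$ and $\tau_j$ the consumer goes from town
$k_{j-1}$ to town $k_j$, and the total $y$-length of all towns is
$2(n+2)\eps$. By \eqref{eq:amgm},
\begin{equation*}
\begin{split}
\frac1\eps\int_{\Omega\cap[\tau_{j-1},\tau_j]}
\left(e^{-t}d+b\dot x^2\right)dt&\geq
g(e^{-\tau_j})\int_{\Omega\cap[\tau_{j-1},\tau_j]}|\dot y|\,dt\\
&\geq g(e^{-\tau_j})\left(|y_{k_j}-y_{k_{j-1}}|-2(n+2)\eps\right).
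\end{split}
\end{equation*}
Moreover,
$\int_0^Te^{-t}h_{k(t)}dt=\sum_j(h_{k_j}-h_{k_{j-1}})
(e^{-\tau_j}-e^{-T})$. Consequently,
$$I_\eps(x)\leq\sum_{j=1}^l\Pi(k_{j-1},k_j)+O(\eps),$$
uniformly in $x$.

Compare this with \eqref{eq:Ilow} and Step 2. For small $\eps$, the
itinerary of every optimal trajectory must be the full one. The $n+1$
differences $x(\tau_j)-x(\tau_{j-1})$ then alternate in sign, so
there are at least $n$ reversals. \endprf

\subsection{The growth of $N(T)$}\label{sec:growth}

Let $\sigma_*\in(0,1)$ be the root of \eqref{eq:sigma} for
$\omega=1$, and let $\tau_*$ be the corresponding length of time:
\beq
(\gamma+1)\sigma_*+2\sigma_*^{(\gamma+1)/2}=\gamma-1,\qquad
\tau_*:=\frac1r\ln\frac{1}{\sigma_*}.
\label{eq:taustar}
\eeq
For instance, $\rho=3r$ gives $\tau_*=\ln(1+\sqrt2)/r$. We can now
state the main result.

\begin{theorem}\label{thm:main}
Let $\rho>r$, and let $N_\pm(T)$ be given by
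\eqref{eq:kbar}--\eqref{eq:Npm}. Then for every $T>0$
\beq
N_+(T)-1\leq N_-(T)\leq N(T)\leq N_+(T)\leq\lceil T/\tau_*\rceil.
\label{eq:main}
\eeq
Moreover:
\begin{enumerate}
\item[i)] if $\xi>0$, then, as $T\to\infty$ with $\bar w$ and the
other parameters fixed,
$$N(T)=\frac{\ln T}{\ln(\rho/r)}+O(1);$$
\item[ii)] if $\xi=0$, then
$\lfloor T/\tau_*\rfloor\leq N(T)\leq\lceil T/\tau_*\rceil$ for every
$T>0$.
\end{enumerate}
\end{theorem}
\proof We use the original units. The first inequality in
\eqref{eq:main} follows from $\nu(u_j)>u_{j+1}$. The next two are
Propositions \ref{thm:lower} and \ref{thm:upper}. Since $\omega\leq1$
in \eqref{eq:sigma}, we have $\Phi(u)\leq\sigma_*u$. Hence
$u_j\leq e^{-rj\tau_*}$, which gives the last inequality.

If $\xi=0$, then $\omega=1$ and $u_j=e^{-rj\tau_*}$. Whenever
$(j+1)\tau_*\leq T$ we have $\nu(u_j)>u_{j+1}\geq e^{-rT}$. Thus
$N_-(T)\geq\lfloor T/\tau_*\rfloor$, which proves ii).

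Let $\xi>0$. Since $\rho>r(1-\theta)$, both $Q$ and $\bar W$ have
finite positive limits as $T\to\infty$. Hence $\bar\kappa$ stays
between two positive constants for $T\geq1$, and so does
$\omega/u^{\gamma-1}$ for $0<u\leq1$. Equation \eqref{eq:sigma}
implies
$$\frac{\gamma-1}{4}(1-\sigma_*)\,\omega\leq\sigma\leq
\frac{\gamma-1}{2}\,\omega,$$
so the same is true of $\Phi(u)/u^\gamma$. The numbers
$l_j:=-\ln u_j$ therefore satisfy
$$l_0=0,\qquad l_j\geq rj\tau_*,\qquad
|l_{j+1}-\gamma l_j|\leq(\gamma-1)K,$$
with a constant $K>0$ independent of $j$ and of $T\geq1$. The last
inequality says that $l_{j+1}+K\leq\gamma(l_j+K)$ and
$l_{j+1}-K\geq\gamma(l_j-K)$. Choose $j_0$ with $rj_0\tau_*\geq K+1$.
Then
$$\gamma^{j-j_0}\leq l_j\leq K\gamma^j\qquad\textrm{for }j\geq j_0.$$
It follows that $N_+(T)=\#\{j:l_j<rT\}=\ln T/\ln\gamma+O(1)$, and i)
is a consequence of \eqref{eq:main}. \endprf

\textbf{Remark.} The two bounds coincide, and $N(T)=j+1$ exactly,
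whenever $u_{j+1}\leq e^{-rT}<\nu(u_j)$. For the remaining horizons
we do not decide which of the two possible values is taken. We also
stress that the wage distribution in Proposition \ref{thm:lower} is
built for the given $T$. The theorem does not assert that a single
wage distribution produces more and more reversals as $T$ grows.

\begin{thebibliography}{9}

\bibitem{Bal01} R.~E. Baldwin, Core-periphery model with
forward-looking expectations, \emph{Regional Science and Urban
Economics} 31 (2001), 21--49.

\bibitem{BCZ09} R. Boucekkine, C. Camacho and B. Zou, Bridging the
gap between growth theory and the new economic geography: the spatial
Ramsey model, \emph{Macroeconomic Dynamics} 13 (2009), 20--45.

\bibitem{ELZ15} I. Ekeland, Y. Long and Q. Zhou, A new class of
problems in the calculus of variations, arXiv:1511.00065.

\bibitem{Har87} R.~F. Hartl, A simple proof of the monotonicity of
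the state trajectories in autonomous control problems, \emph{Journal
of Economic Theory} 41 (1987), 211--215.

\bibitem{IV07} I. Iordanov and A. Vassilev, Optimal relocation
strategies for spatially mobile consumers, arXiv:0705.0435 (2007).

\bibitem{JW25} N. Jaakkola and F. Wagener, Monotone optimal
trajectories, Tinbergen Institute Discussion Paper TI 2025-061/II
(2025).

\bibitem{LS06} L. Ljungqvist and T.~J. Sargent, Do taxes explain
European employment? Indivisible labor, human capital, lotteries, and
savings, \emph{NBER Macroeconomics Annual} 21 (2006).

\bibitem{MM77} L. Modica and S. Mortola, Un esempio di
$\Gamma^-$-convergenza, \emph{Bollettino della Unione Matematica
Italiana B} (5) 14 (1977), 285--299.

\bibitem{Yan82} E. Yanagida, Stability of stationary distributions in
a space-dependent population growth process, \emph{Journal of
Mathematical Biology} 15 (1982), 37--50.

\end{thebibliography}

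\end{document}
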